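# The Only Efficient Simulations Between Finite On-line Learning Models Are Trial-by-Trial Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Long showed that an on-line learner can do without queries, and can manage with very weak reinforcement, at little cost in mistakes. Their simulation takes exponential time, and they asked for an efficient one. We determine exactly when one exists, for every pair of models with finitely many labels, predictions and responses, with or without queries. If one-way functions exist, then polynomial-time learnability in one model implies polynomial-time learnability in a second, nontrivial model if and only if a fixed table translates between them one trial at a time.

The proof hides the key of a pseudorandom function in the labels, so that any prescribed kinds of partial information reveal it and no others need do so. Its main ingredient, which is unconditional, is an explicit two-source extractor for logarithmic entropy that can be list decoded in polynomial time. As applications, we find the exact order among all kinds of reinforcement, and show that each additional "yes-no" question per mistake adds power.

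**Keywords:** Mistake bounds, Learning with queries, Partial feedback, One-way functions, Extractors, List decoding.

## 1. Introduction

When can a polynomial-time algorithm for one on-line learning model be turned into a polynomial-time algorithm for another? We answer this for all pairs of finite models. We first describe what the answer says about familiar models, and then the general theorem. Throughout the introduction we assume that one-way functions exist.

### 1.1. The mistake-bound model and its relatives

In the mistake-bound model [2, 24], a function $f:X\to Y$ from a known class is hidden from the learner. In each trial the learner sees an instance $x$ and predicts $f(x)$. With *strong reinforcement* it is then told $f(x)$. With *weak reinforcement* it is told only whether it was right. It may also be allowed *membership queries* for values of $f$.

Auer and Long [3] proved that these differences hardly matter if time is free. Membership queries save at most a factor $1/\log_2(4/3)$ in the total of mistakes and queries, and weak reinforcement costs a factor $O(|Y|\log|Y|)$. Their simulation keeps a copy of the better informed learner for every sequence of answers that it might have received. It runs in polynomial time when only logarithmically many answers are missing. The first open problem in [3] asks for a faster simulation, even with a worse mistake bound.

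### 1.2. Kinds of reinforcement

There are many kinds of reinforcement between weak and strong, such as "too high" or "too low". We show that one kind can efficiently replace another, for all classes, only if each response of the first kind implies a response of the second. This holds for deterministic and for randomized learners.

We also show that, for every $k$, some class is efficiently learnable with $k+1$ "yes-no" questions about the label after each mistake, but not with $k$.

### 1.3. Boolean combinations and credit assignment

Suppose that the labels are strings of $k$ bits, and that we wish to predict some Boolean function of the label. Constants are easy, and a function is as easy as its negation. We show that there are no other laws. Any set of Boolean functions that obeys these two is, for some class, exactly the set that can be learned efficiently.

Similarly, a class can be efficiently learnable with immediate reinforcement, yet defeat all efficient deterministic learners that receive one verdict for every two predictions.

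### 1.4. A unifying framework: objections and translations

We describe a model by listing the *objections* that can be raised against each prediction. An objection is a set of labels that contains the true label, and the learner pays for each one it receives.

Sometimes objections can be translated. Let $Y=\{1,\dots,k\}$, and suppose that for each $j<k$ we have a learner that predicts whether $f(x)\le j$. Predict the least $j$ whose learner says yes, or $k$ if there is none. The response "too low" refutes learner $j$, and "too high" refutes learner $j-1$. So we can learn with directional reinforcement.

In contrast, suppose that there are three labels, and that for each $j$ we have a learner that predicts whether $f(x)=j$. If all three say no, then being told that a guess was wrong refutes no particular learner. Here there is no translation.

Our main result, Theorem 3, says that whenever there is no translation there is no efficient method of any kind. Some class is efficiently learnable in the first model and not in the second.

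Some complexity assumption is needed.¹ The theorem covers models of fixed finite size in which responses are truthful and each trial concerns one instance. It does not cover agnostic learning.

### 1.5. Related results and the organization of the paper

The bounds of [3] have been sharpened and extended for weak reinforcement [14, 25], delayed reinforcement [13] and Boolean combinations [1]. These bounds ignore time. Kearns, Li, Pitt and Valiant [22] gave efficient closure results that use learners with one-sided data. Efficient learning with weak reinforcement has been studied for linear classifiers [7]. The superpolynomial lower bounds for intersections of halfspaces in [31] need an unbounded number of halfspaces.

Cryptography has been used to separate particular pairs of learning models [8, 9, 16]. Placing an encoded key among the labels is a known device [11, 12, 27], and the easy case of our proof, which concerns queries, is of that kind. The difficulty in the other case is that an adversary chooses the instances, so the key must be recoverable from *every* sufficiently large set of them. Our way of combining this with an arbitrary family of objections is adapted from the secret sharing of Ito, Saito and Nishizeki [20] and the monotone game of Karchmer and Wigderson [21].

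The extractor follows the design of Chattopadhyay and Zuckerman [10], as refined by Ben-Aroya, Doron and Ta-Shma [5] and completed by Li [23]. We add the decoder, by building the sampler from a Parvaresh–Vardy code [26] and decoding it as in [17]. Ta-Shma and Zuckerman [30] studied the decoding of seeded extractors.

Section 2 treats an example. Section 3 contains the general result, Section 4 its applications, and Section 5 some open problems. Appendix A constructs the extractor.

## 2. Weak reinforcement with three labels

A *class* is a sequence $F=(F_n)$, where $F_n$ is a set of functions from strings of length polynomial in $n$ to a fixed finite ordered set $Y$. A learner is a single algorithm that is given $n$. It is *efficient* if its time per trial, and its expected total of mistakes and queries, are bounded by a polynomial in $n$.

If one-way functions exist, then for every finite nonempty set $B$ there is a *pseudorandom function* $h_s:\{0,1\}^n\to B$, with key $s\in\{0,1\}^n$ [15, 18]. The value $h_s(x)$ is computable in polynomial time. No probabilistic polynomial-time algorithm has more than negligible advantage in telling an oracle for $h_s$, with $s$ random, from an oracle for a uniformly random function.

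We will also let each key color the instances, in such a way that any large set with unbalanced colors gives the key away. The following theorem needs no assumption. It is proved in Appendix A.

**THEOREM 1.** *Choose an integer $K\ge1$ and $\delta>0$. There are a polynomial $M$, a polynomial-time computable function*
$$c:\{0,1\}^n\times\{0,1\}^n\to\{1,\dots,K\},$$
*and a deterministic polynomial-time algorithm with the following property. Given any set $S\subseteq\{0,1\}^n$ with $|S|\ge M(n)$, the algorithm lists at most $M(n)$ keys. The list contains every $s$ such that, for some $j$,*
$$\Big|\Pr_{x\in S}[c(s,x)=j]-\frac1K\Big|>\delta .$$

We always take $\delta=1/(2K)$. The list then contains every key that fails to use some color on $S$.

**THEOREM 2.** *If one-way functions exist, there is a class with three labels that has an efficient deterministic learner with strong reinforcement, and an efficient randomized learner with weak reinforcement, but no efficient deterministic learner with weak reinforcement.*

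**Proof:** Let $Y=\{1,2,3\}$, take $K=3$, and let $h_s$ be pseudorandom with range $Y$. Define
$$f_s(x)=\min\big(Y\setminus\{c(s,x),\,h_s(x)\}\big).$$

With strong reinforcement, memorize labeled instances until $M=M(n)$ of them have the same label $y$. This costs at most $3M$ mistakes. None of those $M$ instances has color $y$, so Theorem 1 gives a list containing $s$. From then on, predict with $f_{s'}$ for the first key $s'$ on the list, and delete $s'$ when it errs. This costs fewer than $M$ further mistakes.

With weak reinforcement, a randomized learner does the same, but guesses uniformly at random on instances that it has not memorized. Each guess reveals the label with probability $1/3$, so the expected number of guesses is at most $9M$.

Suppose that an efficient deterministic learner makes at most $p=p(n)\ge1$ mistakes with weak reinforcement. Given an oracle $h$, show the learner $48p$ distinct instances, cutting it off with an arbitrary prediction if it exceeds its time bound. When it predicts $h(x)$, tell it that it was wrong. Otherwise, restore its state to what it was before the trial.

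If $h=h_s$, the retained trials form a legal run, because $f_s(x)\ne h_s(x)$. So there are at most $p$ of them. If $h$ is random, their number is binomial with mean $16p$, and exceeds $p$ with probability at least $3/4$. This contradicts pseudorandomness. □

The label avoids two values. Knowing the label gives a fact about the color, and such facts reveal the key. Knowing one value that the label avoids may give only a fact about $h_s$. The distinguisher never evaluates $c$, so it does no harm that $c$ and $h$ use the same key.

## 3. Finite models and translations

### 3.1. Definitions

A *model* $\Gamma$ over $Y$ consists of

- a finite nonempty set of *tasks*;
- for each task, a finite set of *predictions*;
- for each task and prediction, a family of nonempty subsets of $Y$, called its *objections*;
- a partition $\Pi_\Gamma$ of $Y$ into *blocks*.

A prediction is *safe* for a label $y$ if none of its objections contains $y$. We require that every task have a safe prediction for every label. Thus a learner that knows the target can avoid all objections.

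With target $f$, a trial proceeds as follows.

1. The environment presents an instance $x$ and a task.
2. The learner chooses a prediction for that task.
3. The environment either stays silent, or raises an objection $O$ to that prediction with $f(x)\in O$. An objection counts as a mistake.

Between trials, the learner may *query* any instance $x$, and is told the block containing $f(x)$. The partition $\{Y\}$ gives a model without queries, and the partition into singletons gives membership queries. The environment is adaptive. It sees the learner's actions but not its random bits.

For example, weak reinforcement has one task, with predictions $a\in Y$, and the only objection to $a$ is $Y\setminus\{a\}$. For strong reinforcement, the objections to $a$ are the singletons other than $\{a\}$. A prediction may also be a list of labels, or a whole strategy for a bounded dialogue about $f(x)$.

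As in the MB model of [3], the environment need not object when it can. For deterministic learners this makes no difference. Given a learner for the variant with compulsory objections, restore its state after every silent trial. The retained trials form a legal run of that variant. For randomized learners the difference matters, and we return to it in Section 4.1.

A *strategy* $\sigma$ for $\Gamma$ chooses one prediction for each task. An *objection to* $\sigma$ is an objection to any of these predictions. A *clue* for a prediction is a nonempty intersection of one of its objections with a block. It is what the learner knows after receiving the objection and querying the instance.

We say that $\Delta$ *translates* $\Gamma$ if the following hold.

- **(T1)** Every block of $\Pi_\Delta$ is contained in a block of $\Pi_\Gamma$.
- **(T2)** For every strategy $\sigma$ for $\Gamma$, every task of $\Delta$ has a prediction each of whose clues is contained in some objection to $\sigma$.

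Both conditions can be checked by inspecting finite tables. A model is *trivial* if every task has a prediction with no objections.

### 3.2. The classification

**THEOREM 3.** *Assume that one-way functions exist. For any models $\Gamma$ and $\Delta$ over $Y$, the following are equivalent.*

*(a) Every class that is efficiently learnable in $\Gamma$ is efficiently learnable in $\Delta$.*

*(b) $\Delta$ is trivial, or $\Delta$ translates $\Gamma$.*

*This holds whether learners are deterministic or randomized. If (b) fails, there is a class $\{f_s\}$, with $f_s(x)$ computable in polynomial time, that has an efficient deterministic learner in $\Gamma$ and no efficient randomized learner in $\Delta$.*

We use two lemmas. The first makes a class easy in $\Gamma$, and the second makes it hard in $\Delta$.

**LEMMA 1.** *Let $\sigma$ be a strategy for $\Gamma$. Let $O_1,\dots,O_K$ be subsets of $Y$ that include all objections to $\sigma$, and let $c$ be given by Theorem 1. Suppose that $f_s(x)$ is computable in polynomial time, and that*
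$$f_s(x)\notin O_{c(s,x)}\qquad\text{for all } s,x\in\{0,1\}^n.$$
*Then $\{f_s\}$ has an efficient deterministic learner in $\Gamma$.*

**Proof:** The learner has two stages. In the first, it keeps sets $S_1,\dots,S_K$ of stored instances, initially empty.

- On an instance $x$ that is not stored, it predicts according to $\sigma$. If it receives the objection $O_j$, it stores $x$ in $S_j$ and sets $Y_x=Y$.
- On a stored instance $x$, it makes a prediction that is safe for $y=\min Y_x$. An objection shows that $y$ is not the label, and then $y$ is deleted from $Y_x$.

The stage ends when some $S_j$ has $M=M(n)$ elements. At most $KM$ instances are stored, and each accounts for at most $|Y|$ mistakes.

Let $f_s$ be the target. Each $x\in S_j$ has $f_s(x)\in O_j$, and therefore $c(s,x)\ne j$. So the list that Theorem 1 computes from $S_j$ contains $s$.

In the second stage, the learner takes the first key $s'$ remaining on the list, and makes a prediction that is safe for $f_{s'}(x)$. An objection shows that $s'\neq s$, and then $s'$ is deleted. The total number of mistakes is at most $KM|Y|+M$, and each trial takes polynomial time. □

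**LEMMA 2.** *Fix a task of $\Delta$, with set of predictions $B$, and suppose that $N_b$ is a clue for $b$, for each $b\in B$. Let $h_s$ be pseudorandom with range $B$. Let $X_0$ be either empty or the first $n$ strings of $\{0,1\}^n$. Suppose that*
$$f_s(x)\in N_{h_s(x)}\qquad\text{for all } s \text{ and all } x\notin X_0,$$
*and that all values $f_s(x)$ with $x\in X_0$ lie in one fixed block of $\Pi_\Delta$. Then $\{f_s\}$ has no efficient randomized learner in $\Delta$.*

**Proof:** Suppose that an efficient learner makes at most $p=p(n)\ge1$ mistakes in expectation. By adding a clock, we may assume that it keeps its time bound and makes a valid prediction even on illegal runs.

Given an oracle $h:\{0,1\}^n\to B$, run the learner for $16|B|p$ trials as follows.

- Answer a query $x\in X_0$ with the fixed block. Answer any other query $x$ with the block containing $N_{h(x)}$.
- In each trial, present the fixed task and the first string $x\notin X_0$ that has been neither presented nor queried. There is such a string when $n$ is large.
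- If the prediction $b$ equals $h(x)$, raise the objection from which $N_b$ was formed. Otherwise stay silent.

Accept if at least $8p$ objections are raised.

If $h=h_s$, this is a legal run with target $f_s$. By Markov's inequality, we accept with probability at most $1/8$.

If $h$ is uniformly random, then in each trial $h(x)$ is independent of the past and of the prediction. The number of objections is therefore binomial with mean $16p$. By Chebyshev's inequality, it is below $8p$ with probability at most $16p/(8p)^2\le1/4$. So we accept with probability at least $3/4$, which contradicts pseudorandomness. □

**Proof of Theorem 3:** Assume (b). If $\Delta$ is trivial, every class is learnable in it. Otherwise, let $A$ be an efficient learner in $\Gamma$, and run one copy of $A$ for each task of $\Gamma$. By (T1), each query of a copy can be answered with one query in $\Delta$.

Given an instance $x$ and a task of $\Delta$, present $x$ to every copy, each with its own task. Their predictions form a strategy $\sigma$. Make the prediction supplied by (T2). If there is no objection, be silent to all copies.

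If there is an objection, query $x$ to obtain a clue containing $f(x)$. By (T2), this clue lies in an objection to the prediction of some copy. Give that objection to that copy, and be silent to the others.

Every copy faces a legal environment. Our total of mistakes and queries is at most twice the sum of theirs. This proves (a).

Now assume that (b) fails. There are two cases.

*Case 1: (T1) fails.* Choose labels $y_0,y_1$ that lie in one block of $\Pi_\Delta$ but in different blocks of $\Pi_\Gamma$. Since $\Delta$ is not trivial, it has a task in which every prediction $b$ has an objection, and hence a clue $N_b$.

Let $X_0$ be the first $n$ strings. On the $i$th of them, let $f_s$ take the value $y_{s_i}$. Elsewhere, let $f_s(x)=\min N_{h_s(x)}$. A learner in $\Gamma$ finds $s$ with $n$ queries, and then predicts safely. By Lemma 2, there is no efficient learner in $\Delta$.

*Case 2: (T2) fails.* Then there are a strategy $\sigma$ for $\Gamma$ and a task of $\Delta$ in which every prediction $b$ has a clue $N_b$ that is contained in no objection to $\sigma$.

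Let $O_1,\dots,O_K$ be the objections to $\sigma$ together with the empty set. Every set $N_b\setminus O_j$ is nonempty, so we may define
$$f_s(x)=\min\big(N_{h_s(x)}\setminus O_{c(s,x)}\big).$$
This class satisfies the hypothesis of Lemma 1, and that of Lemma 2 with $X_0=\emptyset$. □

### 3.3. Several models at once

The *sum* of finitely many models without queries is the model that has all of their tasks. A class is efficiently learnable in the sum exactly when it is efficiently learnable in each of them, since we can run one learner for each.

**THEOREM 4.** *Assume that one-way functions exist. Let $\Gamma_1,\dots,\Gamma_k$ and $\Delta_1,\dots,\Delta_m$ be models over $Y$ without queries. Some class is efficiently learnable in every $\Gamma_i$ and in no $\Delta_j$ if and only if no $\Delta_j$ translates the sum $\Gamma$ of the $\Gamma_i$.*

**Proof:** Without queries (T1) always holds, and a trivial model satisfies (T2). So condition (b) of Theorem 3 says just that $\Delta_j$ translates $\Gamma$. This gives necessity.

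For sufficiency, let $F^{(j)}$ be the class that separates $\Gamma$ from $\Delta_j$. Take all functions on $\{1,\dots,m\}\times\{0,1\}^n$ whose restriction to the $j$th part lies in $F^{(j)}_n$, for each $j$. In $\Gamma$, we run one learner for each part. An efficient learner in $\Delta_j$ would learn $F^{(j)}$. □

## 4. Applications of the general result

Throughout this section, assume that one-way functions exist.

### 4.1. The order among kinds of reinforcement

A *reinforcement model* has no queries and one task. Its predictions are the labels, and the objections to a label $a$ have union $Y\setminus\{a\}$.

In such models it is usual to make objections compulsory. Silence then confirms a guess, and Theorem 2 shows that a randomized learner can profit from this. Nevertheless, no new simulations appear.

**THEOREM 5.** *Let $\Gamma$ and $\Delta$ be reinforcement models over $Y$. Efficient learnability in $\Gamma$ implies efficient learnability in $\Delta$ if and only if, for every $a$, each objection to $a$ in $\Delta$ is contained in an objection to $a$ in $\Gamma$. The same is true for randomized learners when objections are compulsory.*

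**Proof:** The objections to $b$ in $\Delta$ cover $Y\setminus\{b\}$, and those to $a$ in $\Gamma$ omit $a$. So when $\sigma$ predicts $a$, the only prediction that can satisfy (T2) is $a$. The first statement now follows from Theorem 3.

Let objections be compulsory. If the containments hold, we pass each objection on as before. Otherwise, let $N$ be an objection to $a$ in $\Delta$ that is contained in none of the objections $O_1,\dots,O_K$ to $a$ in $\Gamma$. With $h_s$ pseudorandom and $\{0,1\}$-valued, define
$$f_s(x)=\begin{cases}a&\text{if } h_s(x)=0,\\ \min\big(N\setminus O_{c(s,x)}\big)&\text{if } h_s(x)=1.\end{cases}$$
Lemma 1 gives an efficient learner in $\Gamma$.

Suppose that an efficient learner in $\Delta$, clocked as before, makes at most $p$ mistakes in expectation, where $p$ is a power of two. We make the informative instances rare, as in lower bounds for apple tasting [19]. Put $\varepsilon=1/(64p)$.

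Given an oracle $h$, run at most $16p/\varepsilon$ trials. In each, toss a coin $z$ that is $1$ with probability $\varepsilon$. Draw uniform strings until one has $h(x)=z$, and present it. Reject if $n$ draws do not suffice. Respond as follows.

- If $z=0$, respond as for the label $a$.
- If $z=1$ and the prediction is $a$, raise $N$.
- If $z=1$ and the prediction is not $a$, stop and reject.

Accept as soon as there have been $4p$ mistakes. Reject if the trials run out.

If $h=h_s$, this is an initial part of a legal run, so we accept with probability at most $1/4$.

If $h$ is random then, up to a negligible statistical error, the draws succeed and the instances are uniform and independent of the coins. A prediction other than $a$ causes rejection with probability $\varepsilon$, and is otherwise a mistake. There are at most $4p$ such predictions, so they cause rejection with probability at most $4p\varepsilon=1/16$.

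The trials can run out only if fewer than $4p$ coins are $1$. By Chebyshev's inequality, this has probability at most $16p/(12p)^2\le1/9$. So for large $n$ we accept with probability more than $3/4$, a contradiction. □

### 4.2. The usefulness of one more question

Let $W_k$ be weak reinforcement with $k$ "yes-no" questions about the label after each mistake. Formally, a prediction is a label $a$ together with a partition of $Y\setminus\{a\}$ into at most $2^k$ parts. Its objections are the parts.

**THEOREM 6.** *For every $k\ge0$, some class with $2^k+2$ labels is efficiently learnable in $W_{k+1}$ but not in $W_k$.*

**Proof:** Since $2^k+1\le2^{k+1}$, some prediction of $W_{k+1}$ has only singletons as objections. Every prediction of $W_k$ has an objection with at least two elements. So (T2) fails. □

When time is ignored, all of these questions can be removed at a cost in mistakes of a factor depending only on $k$ [3].

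### 4.3. Boolean combinations

For a class $F$ with labels in $\{0,1\}^k$, and $g:\{0,1\}^k\to\{0,1\}$, let $g\circ F$ consist of the functions $x\mapsto g(f(x))$ with $f\in F$.

**THEOREM 7.** *Let $G$ be any set of functions from $\{0,1\}^k$ to $\{0,1\}$ that contains the constants and is closed under negation. There is a class $F$ such that $g\circ F$ is efficiently learnable in the standard mistake-bound model if and only if $g\in G$.*

**Proof:** Let $\Gamma_g$ be the model with predictions $0$ and $1$, in which the objection to $a$ is $g^{-1}(1-a)$, if that set is nonempty. Learning $F$ in $\Gamma_g$ is learning $g\circ F$. By Theorem 4, it suffices to show that if $g\notin G$, then $\Gamma_g$ does not translate the sum of the $\Gamma_{g'}$ with $g'\in G$.

Let $g'\in G$ be nonconstant. If each level set of $g'$ contained a level set of $g$, then the two partitions would coincide, and $g$ would be $g'$ or its negation. So some level set of $g'$ contains neither level set of $g$. Let $\sigma$ choose the prediction that has this set as its objection. For constant $g'$, let $\sigma$ predict the constant.

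No objection to $\sigma$ contains a level set of $g$, so (T2) fails. □

For example, with $k=2$, every combination of the two bits except their exclusive-or and its negation can be easy. For $g\notin G$, the construction makes $g\circ f$ a pseudorandom function on one part of the domain. So $g\circ F$ is hard even for randomized learners with membership queries.

### 4.4. Delayed, ambiguous reinforcement

In this model from [3], the learner makes $r$ binary predictions and is then told only whether all of them were correct.

**THEOREM 8.** *Some class of $\{0,1\}$-valued functions is efficiently learnable in the standard model, but has no efficient deterministic learner with delayed, ambiguous reinforcement for any fixed $r\ge2$.*

**Proof:** Let $Y=\{0,1\}^2$. Let $\Gamma$ have two tasks, to predict the first bit and to predict the second, and let $\Delta$ be weak reinforcement. Objections have two elements in $\Gamma$ and three in $\Delta$, so (T2) fails. Take the class $F$ from Theorem 3, and let $F'$ consist of the functions $(x,i)\mapsto f(x)_i$ with $f\in F$. This class is efficiently learnable in the standard model.

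Given a delayed learner for $F'$, show it the round $(x,1),(x,2),\dots,(x,2)$, and use its first two predictions as a guess for $f(x)$. If the guess is wrong, report that the round contained an error. Otherwise, restore the learner's state. This would learn $F$ efficiently in $\Delta$. □

## 5. Conclusions and future directions

When time is ignored, a class with a small mistake bound can be learned in every finite model. With polynomial time, and if one-way functions exist, the only implications between nontrivial finite models are those given by translations. In particular, the simulation of Auer and Long has no efficient replacement, even if the mistake bound may grow by an arbitrary polynomial.

Three problems remain.

1. We classified randomized learners with compulsory objections only for reinforcement models. What is the classification for all finite models?
2. Theorem 3 does not classify models in which one response concerns several arbitrary instances of the same target, although it gives separations such as Theorem 8.
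3. The exponent in Theorem 1 grows with the number of colors. Can polynomially many colors be decoded in polynomial time?

## Appendix A. Proof of Theorem 1

### A.1. Tools

Logarithms are to base two. A random variable has *min-entropy* at least $k$ if no value has probability above $2^{-k}$. Distances between distributions are in total variation. *Explicit* means computable in polynomial time. We use three published results.

**THEOREM 9** ([17]). *There is an integer $c_1$ such that, for all integers $N\ge k\ge1$ and all $0<\varepsilon\le1/2$, there is an explicit function*
$$\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^e\to\{0,1\}^{\lceil k/2\rceil},\qquad e\le c_1\log(N/\varepsilon),$$
*with the following property. If $U$ has min-entropy at least $k$, and $V$ is uniform and independent of $U$, then $\mathrm{Ext}(U,V)$ is within $\varepsilon$ of uniform.*

We may lengthen the second argument by bits that are ignored, and we may shorten the output.

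**THEOREM 10** ([4, 32]). *For every $0<\beta<1$, there are a constant $C$ and, for all large $a$, explicit functions*
$$\mathrm{Con}_1,\dots,\mathrm{Con}_C:\{0,1\}^a\to\{0,1\}^m,\qquad m=\Theta(a),$$
*with the following property. If $U$ has min-entropy at least $a/3$, then $(\mathrm{Con}_j(U))_{j\le C}$ is within $2^{-\Omega(a)}$ of a mixture of distributions, in each of which some coordinate has min-entropy at least $(1-\beta)m$.*

By repeating functions, we may assume that $C$ is a power of two.

**THEOREM 11** ([23], Theorem 1.10 and its extension to several tampering functions in Section 7). *For every constant $\tau$ there is a constant $c_2$ such that, whenever $0<\varepsilon\le1/2$ and $c_2\log(n/\varepsilon)\le n-1$, there is an explicit function*
$$\mathrm{nm}:\{0,1\}^n\times\{0,1\}^d\to\{0,1\},\qquad d\le c_2\log(n/\varepsilon),$$
*with the following property. Let $U$ have min-entropy at least $c_2\log(n/\varepsilon)$, and let $V$ be uniform and independent of $U$. Let $A_1,\dots,A_\tau$ be maps of $\{0,1\}^d$ to itself without fixed points. Then the distribution of*
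$$\big(\mathrm{nm}(U,V),\ \mathrm{nm}(U,A_1(V)),\dots,\mathrm{nm}(U,A_\tau(V)),\ V\big)$$
*changes by at most $\varepsilon$ when its first entry is replaced by an independent uniform bit.*

Any such function has $2^d\ge1/(2\varepsilon)$.² We also use the facts that, in characteristic two, irreducible polynomials can be constructed and roots of polynomials can be found in deterministic polynomial time [6, 28].

Divide the real line into intervals $J_1,\dots,J_K$, with rational break points, whose standard normal probabilities are within $\delta/2$ of $1/K$.

**LEMMA 3.** *There are an integer $D\ge1$ and $\eta>0$ with the following property. Suppose that $|Z-Z'|\le\eta$ always, and that the first $D$ moments of $Z'$ are within $\eta$ of the standard normal moments. Then $|\Pr[Z\in J_j]-1/K|\le\delta$ for all $j$.*

**Proof:** Otherwise, take a counterexample $(Z_i,Z_i')$ for $D=i$ and $\eta=1/i$, for every $i$. By the method of moments, $Z_i'$ converges in distribution to the standard normal, and hence so does $Z_i$. Each probability $\Pr[Z_i\in J_j]$ then has a limit within $\delta/2$ of $1/K$, a contradiction. □

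### A.2. The coloring

We may assume that $n$ exceeds any fixed constant, since for smaller $n$ the decoder can list all keys. Choose parameters in the following order.

1. Take $D$ and $\eta$ from Lemma 3. Put $\kappa=2c_1+4$ and $\beta=1/(2\kappa)$, and take $C$ from Theorem 10.

2. Let $a=c_3\lceil\log n\rceil$, let $m$ be the output length in Theorem 10, and put
$$b=\lfloor m/\kappa\rfloor,\qquad H=2^b,\qquad R=2^a.$$
Here $c_3$ is an even constant large enough that $H\ge n$. Both $H$ and $R$ are polynomially bounded.

3. Put $\gamma=1/(CHR^D)$. Take $\mathrm{nm}$ from Theorem 11, with $\tau=CD$ and $\varepsilon=\gamma^2/2$. Its second argument is called a *seed*. We have $d=O(\log n)$ and $2^d\ge\gamma^{-2}>CR$. So we may write seeds as triples $(u,i,j)$, where
$$u\in\{0,1\}^{d'},\quad i\in\{0,1\}^a,\quad j\in\{1,\dots,C\},\qquad d'=d-a-\log C .$$

4. Choose a constant $r$ with $rb\ge2d'$. Let $\mathbb F$ be the field with $H^4$ elements. Take $\mathrm{Ext}$ from Theorem 9, with first argument in $\mathbb F^r$, min-entropy $rb$, error $1/H$ and output length $d'$. Its second argument needs at most $c_1\log(4rbH)\le2c_1b\le m-4b$ bits, and we give it exactly $m-4b$.

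Fix an irreducible polynomial $P\in\mathbb F[T]$ of degree $n$. For a key $s$, let $p_s$ be the polynomial of degree less than $n$ whose coefficients are the bits of $s$. For $0\le k<r$ and $\alpha\in\mathbb F$, put
$$p_{s,k}=p_s^{H^k}\bmod P,\qquad E(s,\alpha)=\big(p_{s,0}(\alpha),\dots,p_{s,r-1}(\alpha)\big)\in\mathbb F^r .$$
Write each $v\in\{0,1\}^m$ as a pair $(\alpha,w)$, with $\alpha\in\mathbb F$ and $w\in\{0,1\}^{m-4b}$, and put
$$u(s,v)=\mathrm{Ext}\big(E(s,\alpha),w\big).$$

For a seed $y$, let $\chi_y(x)=(-1)^{\mathrm{nm}(x,y)}$. For a set $I$ of seeds, let $\chi_I=\prod_{y\in I}\chi_y$. For each *row* $i\in\{0,1\}^a$, define
$$I(s,i)=\big\{\big(u(s,\mathrm{Con}_j(i)),\,i,\,j\big):1\le j\le C\big\}.$$
For fixed $s$, these are disjoint sets of $C$ seeds each. Finally, put
$$Z(s,x)=R^{-1/2}\sum_i\chi_{I(s,i)}(x),$$
and let $c(s,x)$ be the index of the interval that contains $Z(s,x)$. This is computable in polynomial time.

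### A.3. The decoder

Let $M(n)$ be a polynomial that is at least $(n/\varepsilon)^{c_2}$ and at least $H^r$. Given $S$ with $|S|\ge M(n)$, write $\mathbf E_S$ for the average over $x\in S$. The decoder proceeds as follows.

1. Call a seed *bad* if it belongs to a set $I$ of at most $CD$ seeds with $|\mathbf E_S\chi_I|>\gamma$. Call $u\in\{0,1\}^{d'}$ *bad* if some seed $(u,i,j)$ is bad. Find all bad seeds and bad strings by exhaustive search.

2. Compute
$$W=\big\{z\in\mathbb F^r:\ \Pr_w[\mathrm{Ext}(z,w)\text{ is bad}]>2/H\big\}.$$

3. Find a nonzero polynomial $\Phi$ over $\mathbb F$ in $r$ variables, of degree less than $H$ in each, that vanishes on $W$.

4. Put $\Phi^*(\zeta)=\Phi(\zeta,\zeta^H,\dots,\zeta^{H^{r-1}})$. List all $s$ such that $p_s$ is a root of $\Phi^*$ in the field $\mathbb F[T]/(P)$.

**LEMMA 4.** *The decoder is well defined, runs in polynomial time, and lists fewer than $H^r$ keys.*

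**Proof:** Let $\mu$ be the fraction of seeds that are bad. For each bad seed $y$, fix a witnessing set $I_y$. Define maps $A_1,\dots,A_\tau$ without fixed points so that, for bad $y$, the first $|I_y|-1$ values $A_k(y)$ list $I_y\setminus\{y\}$.

Apply Theorem 11 with $U$ uniform on $S$. Consider the test that equals $\operatorname{sign}(\mathbf E_S\chi_{I_V})\,\chi_{I_V}(U)$ when $V$ is bad, and $0$ otherwise. It is a function of the tuple in Theorem 11, with values in $[-1,1]$. Its expectation is at least $\mu\gamma$, and becomes $0$ when the first entry is replaced by a uniform bit. So $\mu\gamma\le2\varepsilon=\gamma^2$.

Thus $\mu\le\gamma$, and the fraction of strings $u$ that are bad is at most $\gamma CR\le1/H$.

If $|W|\ge H^r$, the uniform distribution on $W$ has min-entropy at least $rb$. On this input, $\mathrm{Ext}$ would give a bad string with probability at most $1/H+1/H$, contrary to the definition of $W$. So $|W|<H^r$. Since $\Phi$ has $H^r$ coefficients, the linear system in step 3 has a nonzero solution.

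Distinct monomials of $\Phi$ give distinct powers of $\zeta$. Hence $\Phi^*$ is nonzero and has degree less than $H^r$, which bounds the list. Every set that the decoder searches has polynomial size, because $d=O(\log n)$ and $C$, $D$ and $r$ are constants. □

Call a row $i$ *spoiled* for $s$ if $u(s,\mathrm{Con}_j(i))$ is bad for every $j$.

**LEMMA 5.** *If $s$ is not listed, then fewer than $R^{1/3}$ rows are spoiled for $s$.*

**Proof:** The polynomial $\Phi(p_{s,0},\dots,p_{s,r-1})\in\mathbb F[T]$ is congruent to $\Phi^*(p_s)$ modulo $P$, so it is nonzero. Its degree is less than $rHn\le H^3$. It vanishes at every $\alpha$ with $E(s,\alpha)\in W$, so at most a fraction $1/H$ of the $\alpha$ have this property.

For every other $\alpha$, at most a fraction $2/H$ of the $w$ make $u(s,(\alpha,w))$ bad. So the set
$$L=\{v\in\{0,1\}^m: u(s,v)\text{ is bad}\}$$
has density at most $3/H\le6\cdot2^{-m/\kappa}$.

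Suppose that at least $R^{1/3}$ rows are spoiled, and let $U$ be uniform on them. Then $U$ has min-entropy at least $a/3$, and all the $\mathrm{Con}_j(U)$ lie in $L$ with probability $1$. By Theorem 10, this probability is at most
$$2^{-\Omega(a)}+|L|\,2^{-(1-\beta)m}\le2^{-\Omega(a)}+6\cdot2^{-m/(2\kappa)},$$
which is less than $1$ for large $n$. □

**Proof of Theorem 1:** Let $s$ be a key that is not listed, and let $x$ be uniform on $S$. Let $Z=Z(s,x)$, and let $Z'$ be the same normalized sum with the spoiled rows left out. By Lemma 5,
$$|Z-Z'|\le R^{-1/6}.$$

Let $k\le D$, and expand $(Z')^k$ as $R^{-k/2}$ times a sum over $k$-tuples of unspoiled rows. If every row occurs an even number of times in a tuple, its term is $1$. Otherwise the term is $\chi_I$, where $I$ is the disjoint union of the sets $I(s,i)$ over the rows that occur an odd number of times. This set has at most $CD$ seeds. Since its rows are unspoiled, it contains a seed that is not bad. Hence $|\mathbf E_S\chi_I|\le\gamma$.

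It follows that $\mathbf E_S(Z')^k$ is within $R^{k/2}\gamma\le1/H$ of the $k$th moment of
$$R^{-1/2}(\xi_1+\dots+\xi_{R'}),$$
where the $\xi_i$ are independent uniform signs and $R'$ is the number of unspoiled rows. As $n$ grows, this moment tends to the $k$th standard normal moment, uniformly over $R-R^{1/3}\le R'\le R$.

So there is a threshold, independent of $S$ and $s$, such that $Z$ and $Z'$ satisfy the hypotheses of Lemma 3 for all $n$ above it. Every color then has frequency within $\delta$ of $1/K$ on $S$. Together with Lemma 4, this proves the theorem. □

## Notes

1. If P = NP, every class $\{f_s\}$ that can be evaluated in polynomial time is efficiently learnable in every model. By approximate counting [29], find a label that at least a fraction $1/(2|Y|)$ of the consistent keys assign to the instance, and predict safely for it. Each objection eliminates that fraction.

2. Fix a seed $y$, and let $U$ be uniform on the larger level set of $\mathrm{nm}(\cdot,y)$. Then $U$ has min-entropy at least $n-1$, and the distance in Theorem 11 is at least $2^{-d-1}$.
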